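# Exact constants for mean estimation without a variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of a random vector that has only a finite $p$-th moment, $1<p<2$. At high confidence $1-\delta$, the smallest achievable error is of order $(\log(1/\delta)/n)^{1-1/p}$. Its leading constant is known on the real line. We determine it for every norm on $\mathbb R^d$, as the value of an extremal problem for Poisson intensities. When the moment bound is placed on the norm of the observation, the constant equals its one-dimensional value. When it is placed on linear projections, the constant is strictly larger already in the Euclidean plane. We give an explicit formula for its supremum over all norms. In high dimension this supremum is reached by the matrix operator norm, and by $\ell_r$, $1<r<\infty$, exactly when $r\ge p/(p-1)$. The resulting increase in sample complexity is exponential in $1/(p-1)$.

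## 1 Introduction

Importance weights, revenues and stochastic gradients often have tails so heavy that a finite variance cannot be assumed. Their averages are driven by large values that a sample may contain too often or miss altogether. A standard model for such data bounds the $p$-th moment, for some $p\in(1,2)$, by $\sigma^p$. The best error at confidence $1-\delta$ then has the form $C\sigma(\log(1/\delta)/n)^{1-1/p}$.

The constant $C$ matters more here than under finite variance, because the required sample size is proportional to $C^{p/(p-1)}$. At $p=5/4$, losing a factor of two in $C$ costs 32 times as many samples. We ask what the optimal $C$ is for vectors, and in particular whether a vector is harder to estimate than each of its projections.

**Related literature:** On the line, Catoni (2012) obtained the optimal constant for $p=2$. For $p<2$, the order of the error is due to Bubeck et al. (2013) and Devroye et al. (2016). Catoni-type estimators (see Bhatt et al., 2022) attain the constant
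$$c_p=\sqrt p\,(2-p)^{1/p-1/2}.$$
Van Parys and Zwart (2026) establish optimality on the line through a two-point Hellinger problem.

For vectors, the results for $p<2$ hold up to constant factors. Cherapanamjeri et al. (2022) find the Euclidean rate when projections have bounded moments, and Whitehouse et al. (2024) treat moments of the norm. Rates in other norms are studied by Lugosi and Mendelson (2019) and Aden-Ali et al. (2026).

Explicit constants can be obtained by estimating every projection and enclosing the resulting confidence region in a ball (see Catoni and Giulini, 2017). In Euclidean space this loses Jung's factor $\sqrt{2d/(d+1)}$. For $p=2$, Gupta et al. (2024) showed that the loss can be reduced, although it is unavoidable under adversarial contamination. For $p<2$, to our knowledge, it was not known whether any loss is necessary.

**Contributions:** We identify the optimal constant for every finite-dimensional norm, under both standard moment conditions, with matching upper and lower bounds. For $\ell_r$ norms, $1<r<\infty$, the dimension may grow at any rate $o(\log(1/\delta))$. Under moments of projections, we show that $c_p$ is unattainable in the Euclidean plane for every $p\in(1,2)$. We also compute the worst constant over all norms and find the exact threshold in $r$ at which $\ell_r$ reaches it. Under moments of the norm, we give a simple estimator that attains $c_p$ in every Hilbert space. For the Euclidean norm under moments of projections, we obtain an exact variational formula and strict bounds, but no closed form.

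Section 2 sets up the model and Section 3 states the main results. Section 4 describes the estimators, Section 5 reports values of the constants, and Section 6 concludes. Most proofs are in the appendices.

## 2 Modelling Framework

Fix $1<p<2$ and put $p'=p/(p-1)$. Let $E$ be $\mathbb R^d$ with a norm $\|\cdot\|$, and let $\mathcal U$ be the unit ball of the dual norm $\|\cdot\|_*$. For a finite measure $\nu$ on $E$, write $|\nu|$ for its mass and set
$$m(\nu)=\int x\,d\nu,\qquad M^{w}(\nu)=\sup_{u\in\mathcal U}\int|\langle u,x\rangle|^p\,d\nu,\qquad M^{s}(\nu)=\int\|x\|^p\,d\nu .$$
We call $M^w$ the *weak* moment and $M^s$ the *strong* moment. A statement with no superscript applies to both.

We observe $n$ independent copies of $X$, which has unknown mean $\mu$. The law of $X-\mu$ satisfies $M\le\sigma^p$. The *minimax radius* $R_{n,\delta}(E)$ is the infimum of those $R$ for which some estimator satisfies
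$$\mathbb P(\|\hat\mu-\mu\|>R)\le\delta$$
under every such law. The estimator may use $p,\sigma$ and $\delta$. Throughout,
$$L=\log(1/\delta),\qquad\gamma=L/n,$$
and limits are taken as $L\to\infty$ and $\gamma\to0$.

For a finite set $S\subset E$, let $\operatorname{rad}S=\min_z\max_{x\in S}\|x-z\|$. A minimiser is called a *centre* of $S$.

### 2.1 The Rare Outlier Setting

An *intensity* is a nonnegative measure with finite support. Given an intensity $\nu$ on $E\setminus\{0\}$ and small $\gamma$, let $P^\gamma_\nu$ give probability $\gamma\nu(x)$ to each point $\gamma^{-1/p}x$, and the remaining probability to $0$. Then
$$M(P_\nu^\gamma)=M(\nu),\qquad m(P^\gamma_\nu)=\gamma^{1/p'}m(\nu).\tag{1}$$
These laws will turn out to be asymptotically least favourable.

### 2.2 The Poisson Form of the Divergence

For intensities $q$ and $\nu$, define
$$D(q\|\nu)=\sum_x\Big[q(x)\log\frac{q(x)}{\nu(x)}-q(x)+\nu(x)\Big].$$
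Each summand is nonnegative, jointly convex and positively homogeneous. Hence $D$ is subadditive, and it does not increase when both measures are pushed through a map. On probability measures it is the Kullback–Leibler divergence.

The expansion of the mean below is the Poisson approximation that Bhattacharjee et al. (2023) use for bandits with rare rewards.

**Proposition 1.** *Suppose $D(q\|\nu)<\infty$. Under $P_q^\gamma$, the variable $\log(dP_q^\gamma/dP_\nu^\gamma)$ has mean $\gamma D(q\|\nu)+O(\gamma^2)$ and variance $O(\gamma)$.*

*Proof.* It equals $\log(q(x)/\nu(x))$ at the point $\gamma^{-1/p}x$, which has probability $\gamma q(x)$. At the origin it equals $\gamma(|\nu|-|q|)+O(\gamma^2)$. ∎

## 3 The Limiting Lower Bound Problem

Consider several intensities that all explain one reference intensity $q$ reasonably well, and ask how widely their means can spread:
$$C_p(E)=\sup\Big\{\operatorname{rad}\{m(\nu_1),\dots,m(\nu_k)\}:\ M(\nu_i)\le1,\ D(q\|\nu_i)\le1\text{ for all }i\Big\}.\tag{2}$$
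The supremum is over $k$ and over intensities $q,\nu_1,\dots,\nu_k$. We also write $C_p(\ell_r)=\sup_dC_p(\ell_r^d)$.

Multiplying all masses by $1/\Delta$ and all locations by $\Delta^{1/p}/a$ shows that
$$M(\nu_i)\le a^p,\ \ D(q\|\nu_i)\le\Delta\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{rad}\{m(\nu_i)\}\le C_p(E)\,a\,\Delta^{1/p'}.\tag{3}$$

**Theorem 1.** *Let $L\to\infty$ and $\gamma\to0$. Under either moment condition:*

*(a) For every fixed $E$,*
$$R_{n,\delta}(E)=(C_p(E)+o(1))\,\sigma\Big(\frac{\log(1/\delta)}n\Big)^{1-1/p}.$$

*(b) Fix $1<r<\infty$. If also $d\to\infty$ and $d/L\to0$, the same formula holds for $R_{n,\delta}(\ell_r^d)$, with constant $C_p(\ell_r)$.*

The proof is in Appendix B.

### 3.1 Solving the limiting problem

Let $h(x)=x-1-\log x$, and define
$$F(t,x)=\frac{|x-1|^p}{(1-t+tx)\,h(x)^{p-1}},\qquad\kappa_p=\Big(\min_{0<t<1}\ \sup_{x>0}F(t,x)\Big)^{1/p}.\tag{4}$$
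By continuity we set $F(t,1)=0$ and $F(t,\infty)=1/t$.

**Theorem 2.** *We have $c_p<\kappa_p$, and $c_p\le C_p(E)\le\kappa_p$ for every $E$. Moreover:*

*Case 1: Strong moments.* $C_p^s(E)=c_p$ *for every $E$.*

*Case 2: Weak moments, maximum norm.* $C^w_p(\ell_\infty^d)=c_p$ *for every $d$.*

*Case 3: Weak moments, $\ell_r$ norm with $1<r<\infty$.* $C_p^w(\ell_r)=\kappa_p$ *if and only if $r\ge p'$.*

*Case 4: Weak moments, Euclidean norm. For every $d\ge2$,*
$$c_p<C^w_p(\ell_2^d)\le C_p^w(\ell_2)<\kappa_p .$$

*Case 5: Weak moments, operator norm. If $E_d$ is the space of symmetric $d\times d$ matrices with the operator norm, then $C_p^w(E_d)\to\kappa_p$ as $d\to\infty$.*

The proof is in Appendix C.

### 3.2 Discussion on Theorem 2

Call intensities $\alpha,\beta$ on $\mathbb R$ a *pair of gap $\kappa$* if
$$M(\alpha)\le1,\qquad M(\beta)\le1,\qquad D(\alpha\|\beta)\le1,\qquad m(\beta)-m(\alpha)=\kappa.$$
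Appendix A.2 shows that $\kappa_p$ is the supremum of the possible gaps. On the line, such a pair forces an error of only $\kappa/2$, since the estimator can report the midpoint. In high dimension there can be many alternatives, each changing $\alpha$ to $\beta$ along its own direction. The estimator cannot move halfway towards all of them.

**Lemma 1.** *Suppose $x_1,\dots,x_N\in E$ satisfy $\sum_j|\langle u,x_j\rangle|^p\le1$ for all $u\in\mathcal U$. Then $C_p^w(E)\ge\kappa_p\operatorname{rad}\{x_1,\dots,x_N\}$.*

*Proof.* Take a pair of gap $\kappa$, and let $\alpha_j,\beta_j$ be its images under $y\mapsto yx_j$. Put $q=\sum_j\alpha_j$ and $\nu_i=\beta_i+\sum_{j\ne i}\alpha_j$. The hypothesis gives $M^w(\nu_i)\le1$, and subadditivity gives $D(q\|\nu_i)\le1$. Also $m(\nu_i)=m(q)+\kappa x_i$. Let $\kappa\uparrow\kappa_p$. ∎

At a given accuracy, the constants $\kappa_p$ and $c_p$ correspond to sample sizes in the ratio $(\kappa_p/c_p)^{p'}$. Define $\theta>0$ by $\cosh\theta=1/(p-1)$. Appendix A.2 proves that
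$$\Big(\frac{\kappa_p}{c_p}\Big)^{p'}\ge\frac{2^{1/(p-1)}}{\theta\coth(\theta/2)}>1.\tag{5}$$
The denominator grows only logarithmically in $1/(p-1)$.

## 4 Elimination Estimator

Estimators built from pairwise tests on a net, as in Birgé (1983), control the diameter of the set of surviving candidates. To control its radius, we test several candidates at once and require only that one of them be excluded. Error exponents for excluding one of several simple hypotheses are studied by Mishra et al. (2024). Our hypotheses are composite.

Rescale so that $\sigma=1$. Fix $\eta\in(0,1/4)$ and put $\xi=\eta\gamma^{1/p'}$. Choose an integer $k$ such that
$$\text{every finite }S\subset E\text{ has a subset }S'\text{ with }|S'|\le k\text{ and }\operatorname{rad}S\le(1+\eta)\operatorname{rad}S'.\tag{6}$$
By Helly's theorem, $k=d+1$ always works. Appendix B.2 shows that for $\ell_r^d$, $1<r<\infty$, one can take $k$ independent of $d$. It also supplies the constructions in Steps 1, 2 and 4 below.

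**Algorithm 1.**

1. From the first $\lceil\eta n\rceil$ observations, compute a rough estimate $m_0$. With probability at least $1-\delta/2$, its error is at most $\Gamma\gamma^{1/p'}$, where $\Gamma$ depends only on $\eta$.
2. Subtract $m_0$ from the remaining $n_1$ observations and round them to a finite set $\mathcal Y$. Let $\hat Q$ be their empirical law, and put $\Delta=(1+\eta)L/n_1$.
3. Let $Z$ be a smallest $\xi$-net of the ball $\{\|z\|\le\Gamma\gamma^{1/p'}\}$. For $z\in Z$, let $\mathcal K_z$ consist of the laws $Q$ on $\mathcal Y$ for which some law $P$ on $\mathcal Y$ satisfies
$$D(Q\|P)\le\Delta,\qquad M(P)\le(1+\eta)^p,\qquad\|m(P)-z\|\le3\xi .$$
4. Call $S\subset Z$ *incompatible* if $|S|\le k$ and $\bigcap_{z\in S}\mathcal K_z=\emptyset$. For each such $S$, choose closed half-spaces $H_{S,z}\supset\mathcal K_z$, $z\in S$, that have no law in common.
5. Discard $z$ if $\hat Q\notin H_{S,z}$ for some incompatible $S\ni z$. Return $m_0$ plus a centre of the survivors, or $m_0$ if there are none.

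### 4.1 Confidence and error of the estimator

**Proposition 2.** *There are constants $K=K(p)$ and $K_\eta=K(p,\eta)$ with the following property. If $L\ge K_\eta kd$ and $n\ge K_\eta L$, then with probability at least $1-\delta$, Algorithm 1 has error at most $(C_p(E)+K\eta)\gamma^{1/p'}$.*

The proof is in Appendix B.3.

### 4.2 A Fast Estimator under Strong Moments

Algorithm 1 is not computationally efficient. Under strong moments in a Hilbert space, it can be replaced by an average of radially shrunk observations. Such averages are standard (see Whitehouse et al., 2024), and the exact constant comes from the choice of shrinkage. Put
$$\lambda_0=\frac{p'}{c_p},\qquad A=\frac1{(p-1)\lambda_0^p},\qquad b=-\log\min_{y\ge0}(1-y+Ay^p),$$
$$\psi(x)=\min\{\operatorname{arcsinh}\|x\|,\,b\}\,\frac x{\|x\|},\qquad\psi(0)=0.$$

**Theorem 3.** *Let $E$ be a separable Hilbert space, and suppose $\mathbb E\|X-m_0\|^p\le\sigma^p$ for a known $m_0$. Let $L'=\log(2/\delta)\le n$ and $\lambda=\lambda_0(L'/n)^{1/p}/\sigma$. With probability at least $1-\delta$,*
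$$\Big\|m_0+\frac1{n\lambda}\sum_{j=1}^n\psi\big(\lambda(X_j-m_0)\big)-\mu\Big\|\le\Big(c_p+\frac{K(p)}{\sqrt{L'}}\Big)\sigma\Big(\frac{L'}n\Big)^{1/p'}.$$
*Consequently, under the strong moment condition, $R_{n,\delta}(E)=(c_p+o(1))\sigma\gamma^{1/p'}$ uniformly over all nonzero separable Hilbert spaces.*

The proof is in Appendix D.

## 5 Numerical Values

The table gives rounded values of $c_p$ and of (4). No proof relies on them.

| $p$ | $c_p$ | $\kappa_p$ | Sample size ratio $(\kappa_p/c_p)^{p'}$ |
|---|---|---|---|
| 1.75 | 1.20 | 1.33 | 1.3 |
| 1.50 | 1.09 | 1.38 | 2.0 |
| 1.25 | 1.03 | 1.55 | 8.0 |

## 6 Conclusion

Without a variance, the high-confidence error of mean estimation is governed by the Poisson problem (2). Under strong moments its value does not depend on the space. Under weak moments it does, and $c_p$ and $\kappa_p$ are its sharp lower and upper bounds. Three questions remain: a closed form for $C_p^w(\ell_2)$, an efficient estimator attaining it, and the cost of not knowing $\sigma$.

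## References

- Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
- Bhatt, S., Fang, G., Li, P. and Samorodnitsky, G. (2022). Nearly optimal Catoni's M-estimator for infinite variance. *ICML*.
- Bhattacharjee, A., Vijayan, S. and Juneja, S. (2023). Best arm identification in rare events. arXiv preprint.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
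- Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. and Jordan, M. (2022). Optimal mean estimation without a variance. *COLT*.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- Gupta, S., Hopkins, S. and Price, E. (2024). Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175.
- Mishra, H., Nussbaum, M. and Wilde, M. (2024). On the optimal error exponents for classical and quantum antidistinguishability. *Lett. Math. Phys.* 114.
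- van Parys, B. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
- Whitehouse, J., Chugg, B., Martinez-Taboada, D. and Ramdas, A. (2024). Mean estimation in Banach spaces under infinite variance and martingale dependence. arXiv preprint.

## A The one-dimensional problems

### A.1 The constant $c_p$

Recall that $\cosh\theta=1/(p-1)$. Put $s=\tanh\theta=\sqrt{p(2-p)}$ and $\rho=1/(2-p)$. For $|v|\le1$, let $B_v$ give probabilities $(1\pm v)/2$ to the points $\pm\rho^{-1/p}$.

Since $\rho/(\rho-1)=\cosh\theta$, the density of $\rho B_{\pm s}$ with respect to $(\rho-1)B_0$ is $e^{\pm\theta\operatorname{sgn}x}$. Also $\rho s=\coth(\theta/2)$. Direct calculation therefore gives
$$\begin{gathered}M(\rho B_v)=1,\qquad m(\rho B_{\pm s})=\pm c_p,\\ D\big((\rho-1)B_0\,\|\,\rho B_{\pm s}\big)=1,\qquad D(\rho B_{-s}\|\rho B_s)=2\theta\coth(\theta/2).\end{gathered}\tag{7}$$

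The next lemma is a vector form of the scalar inequality behind Catoni-type estimators. The constant $A$ is the one in Bhatt et al. (2022).

**Lemma 2.** *We have $0<b<\infty$. In any normed space, for all $x$ and all $u\in\mathcal U$,*
$$e^{\langle u,\psi(x)\rangle}\le1+\langle u,x\rangle+A\|x\|^p.$$

*Proof.* For $y>0$ and $w=\sqrt{1+y^2}$,
$$(w-1)/y^p=(w-1)^{1-p/2}(w+1)^{-p/2}.$$
This is largest at $w=1/(p-1)$, where it equals $(p-1)^{p-1}(2-p)^{1-p/2}p^{-p/2}=A$. Hence
$$e^{\pm\operatorname{arcsinh}y}=\sqrt{1+y^2}\pm y\le1\pm y+Ay^p.$$
In particular $1-y+Ay^p$ is positive. It is below $1$ for small $y>0$ and tends to infinity, so $0<b<\infty$.

By the definition of $b$, both inequalities remain true when $\operatorname{arcsinh}y$ is replaced by $\phi=\min\{\operatorname{arcsinh}y,b\}$. For $|v|\le1$, convexity then gives
$$e^{v\phi}\le\tfrac{1+v}2e^\phi+\tfrac{1-v}2e^{-\phi}\le1+vy+Ay^p.$$
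Take $y=\|x\|$ and $v=\langle u,x\rangle/\|x\|$. ∎

### A.2 The constant $\kappa_p$

The parameter $t$ in (4) divides the moment between two measures, as Delyon's (2009) inequality does for $p=2$.

**Lemma 3.** *The minimum in (4) is attained at some $t\in(0,1)$. For this $t$, any intensities $\alpha,\beta$ on a finite set with $D(\alpha\|\beta)<\infty$, and any function $y\ge0$,*
$$\Big(\sum y\,|\beta-\alpha|\Big)^p\le D(\alpha\|\beta)^{p-1}\sum y^p\,F(t,\beta/\alpha)\,\big((1-t)\alpha+t\beta\big),\tag{8}$$
*where the sums run over the support of $\beta$. Further, $\kappa_p$ is the supremum of the gaps of pairs, and (5) holds.*

*Proof.* **Step 1: The minimiser.** Let $F_-(t)$ and $F_+(t)$ be the suprema of $F(t,x)$ over $x<1$ and over $x>1$. Both are finite, because $F(t,x)$ tends to $0$, $0$ and $1/t$ as $x\to0$, $1$ and $\infty$. Both are convex in $t$, hence continuous.

The function $F_+$ is nonincreasing and at least $1/t$. The function $F_-$ is nondecreasing, and it tends to infinity as $t\to1$ because $(1-x)^p/(xh(x)^{p-1})$ is unbounded near $0$. So the two functions cross. A crossing point $t$ is a minimiser, and $F_-(t)=F_+(t)=\kappa_p^p$.

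**Step 2: The inequality.** Let $D_x$ be the summand of $D(\alpha\|\beta)$ at a point $x$. By the definition of $F$,
$$|\beta-\alpha|^p=F(t,\beta/\alpha)\big((1-t)\alpha+t\beta\big)D_x^{p-1}$$
at that point, including when $\alpha(x)=0$. Hölder's inequality gives (8). In particular, on the line,
$$|m(\beta)-m(\alpha)|\le\kappa_pD(\alpha\|\beta)^{1/p'}\quad\text{whenever }M(\alpha),M(\beta)\le1.\tag{9}$$

**Step 3: Nearly extremal pairs.** Given $0<\kappa<\kappa_p$, choose $x_-<1<x_+$ with $F(t,x_\pm)\ge\kappa^p$. Choose $w_\pm>0$ with $w_-+w_+=1$ and $w_-x_-+w_+x_+=1$. The numbers $v_\pm=w_\pm(1-t+tx_\pm)$ then also sum to one.

Let $\alpha$ put mass $a_\pm=v_\pm/h(x_\pm)$ at the points $\pm(w_\pm/a_\pm)^{1/p}$, and let $\beta$ put mass $a_\pm x_\pm$ at the same points. Then $M(\alpha)=M(\beta)=D(\alpha\|\beta)=1$, and
$$m(\beta)-m(\alpha)=\sum_\pm a_\pm^{1/p'}w_\pm^{1/p}|x_\pm-1|=\sum_\pm v_\pm F(t,x_\pm)^{1/p}\ge\kappa.$$

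**Step 4: Proof of (5).** Apply (9) to $\rho B_{-s}$ and $\rho B_s$. By (7),
$$2c_p\le\kappa_p\big(2\theta\coth(\theta/2)\big)^{1/p'},$$
which is the first inequality. The second follows from
$$2^{\cosh\theta}\ge2\big(1+\tfrac{\log2}2\theta^2\big)>2\big(1+\tfrac1{12}\theta^2\big)\ge\theta\coth(\theta/2).\qquad∎$$

## B Proof of Theorem 1

Take $\sigma=1$.

### B.1 Lower bound

Fix $q,\nu_1,\dots,\nu_k$ feasible in (2), with means of radius $R_0>0$. Deleting atoms at the origin preserves feasibility and the means, so assume there are none.

Fix $\eta\in(0,1)$ and put $\gamma'=(1-\eta)\gamma$. Let $Q$ and $P_i$ be the images of $P_q^{\gamma'}$ and $P_{\nu_i}^{\gamma'}$ under multiplication by $1-\eta$. By (1), $M(P_i)\le(1-\eta)^p$ and $m(P_i)\to0$. By Minkowski's inequality, each $P_i$ eventually satisfies the central moment condition.

Let $\Lambda_i=\log(dQ^n/dP_i^n)$. By Proposition 1, its mean under $Q^n$ is at most $(1-\eta+o(1))L$ and its variance is $O(L)$. Chebyshev's inequality gives $Q^n(\Lambda_i>(1-\eta/2)L)\to0$.

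Take any estimator and any $R<(1-\eta)(\gamma')^{1/p'}R_0$. The events $\mathcal E_i=\{\|\hat\mu-m(P_i)\|>R\}$ cover the sample space, so one of them has $Q^n$-probability at least $1/k$. For that $i$,
$$P_i^n(\mathcal E_i)\ge e^{-(1-\eta/2)L}\big(1/k-o(1)\big),$$
which eventually exceeds $\delta$. Letting $\eta\to0$ and taking the supremum over $R_0$ proves the lower bound in (a).

For (b), embed $\ell_r^{d_0}$ as a coordinate subspace of $\ell_r^d$ and project any estimate onto it. This gives $R_{n,\delta}(\ell_r^d)\ge R_{n,\delta}(\ell_r^{d_0})$ for $d\ge d_0$. Apply (a) and take the supremum over $d_0$.

### B.2 Ingredients of Algorithm 1

**Centres.** Suppose $\{x_i\}$ has centre $z$ and radius $R$. Zero is a subgradient of $\max_i\|x_i-\cdot\|$ at $z$. Hence there are a probability vector $\pi$ and vectors $v_i\in\mathcal U$ such that
$$\sum_i\pi_iv_i=0,\qquad\langle v_i,x_i-z\rangle=R\ \text{ whenever }\pi_i>0.\tag{10}$$

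**Property (6) in $\ell_r^d$.** We use Maurey's sampling argument. For $1<r<\infty$, the dual of $\ell_r^d$ has type $\tau=\min\{2,r/(r-1)\}$, uniformly in $d$ (Ledoux and Talagrand, 1991, Chapter 9). Thus there is $T=T(r)$ such that, for independent uniform signs $\omega_l$ and any $u_l\in\mathcal U$,
$$\mathbb E\Big\|\sum_{l\le N}\omega_lu_l\Big\|_*^2\le T^2N^{2/\tau}.\tag{11}$$

Draw $I_1,\dots,I_k$ independently from the $\pi$ in (10). By symmetrisation and (11), some outcome has $\|k^{-1}\sum_lv_{I_l}\|_*\le2Tk^{1/\tau-1}$. A centre $z'$ of the sampled set $S'$ satisfies $\|z'-z\|\le2R$. Therefore
$$\operatorname{rad}S'\ge\frac1k\sum_l\langle v_{I_l},x_{I_l}-z'\rangle\ge R\,(1-4Tk^{1/\tau-1}).$$
So (6) holds with $k$ depending only on $r$ and $\eta$.

**Step 1 of the algorithm.** We use the following consequence of Bubeck et al. (2013, Lemma 2). There is an absolute constant $K_0$ such that, for $a\ge1$ and $N\ge K_0a$ independent copies of a real variable with central $p$-th moment at most one, a median of means errs by more than $K_0(a/N)^{1/p'}$ with probability at most $e^{-a}$.

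Let $\mathcal V$ be a $\frac12$-net of $\mathcal U$ with at most $5^d$ points. Then $\|x\|\le2\max_{u\in\mathcal V}|\langle u,x\rangle|$. For each $u\in\mathcal V$, estimate $\langle u,\mu\rangle$ by a median of means $\hat\mu_u$ with $a=4L$. Let $m_0$ minimise $\max_{u\in\mathcal V}|\langle u,m_0\rangle-\hat\mu_u|$.

If $d\le L$, then $5^de^{-4L}\le\delta/2$. So, provided $\eta n\ge4K_0L$, with probability at least $1-\delta/2$,
$$\|m_0-\mu\|\le4K_0(4\gamma/\eta)^{1/p'}\le\Gamma\gamma^{1/p'},\qquad\Gamma=8K_0/\sqrt\eta.\tag{12}$$

**Step 2 of the algorithm.** Choose $R_1$ with $16\cdot5^dR_1^{1-p}\le\xi$. Round each point of norm at most $R_1$ to a finite $\xi$-net of that ball, and send all other points to $0$. Let $P$ be the law of the rounded value of $X-m_0$, given $m_0$.

Suppose (12) holds and $\gamma$ is small enough that $\Gamma\gamma^{1/p'}+\xi\le\eta$. Minkowski's inequality gives $M(P)\le(1+\eta)^p$. The net $\mathcal V$ gives $\mathbb E\|X-m_0\|^p\le16\cdot5^d$, so truncation moves the mean by at most $\xi$. Rounding moves it by at most another $\xi$. Thus
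$$M(P)\le(1+\eta)^p,\qquad\|m(P)-(\mu-m_0)\|\le2\xi.\tag{13}$$

**Step 4 of the algorithm.** Each $\mathcal K_z$ is compact and convex, because $D$ is jointly convex and lower semicontinuous. Work inside the simplex of laws on $\mathcal Y$, and count the empty set and the whole simplex as half-spaces.

Given an incompatible $S$, replace the sets $\mathcal K_z$ one at a time. The set being replaced is disjoint from the intersection of the other current sets, which is compact and convex. By strict separation, it lies in a closed half-space that misses this intersection. After each replacement the total intersection is still empty, so the process yields the required $H_{S,z}$.

### B.3 Upper bound

We first prove Proposition 2. The survivors contain no incompatible set $S$, since $\hat Q$ cannot lie in all the $H_{S,z}$. Hence, for any $k$ or fewer survivors, the sets $\mathcal K_z$ have a common point $Q$. Applying (3) to $Q$ and the corresponding laws $P$ bounds the radius of these survivors by
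$$R_2=C_p(E)(1+\eta)\Delta^{1/p'}+3\xi.$$
By (6), the set of all survivors has radius at most $(1+\eta)R_2$.

Condition on an $m_0$ satisfying (12), and choose $z^*\in Z$ within $\xi$ of $\mu-m_0$. Let $P$ be the law in (13). Every $Q\notin\mathcal K_{z^*}$ then has $D(Q\|P)>\Delta$.

For a convex set $\mathcal A$ of laws on a finite set, Csiszár's (1984) inequality states that
$$P^{n_1}(\hat Q\in\mathcal A)\le\exp\Big(-n_1\inf_{Q\in\mathcal A}D(Q\|P)\Big).$$
Apply it to the complement of each $H_{S,z^*}$, which is convex. There are at most $|Z|^k$ such sets, and $|Z|\le(1+2\Gamma/\eta)^d$. So $z^*$ is discarded with probability at most
$$(1+2\Gamma/\eta)^{kd}e^{-(1+\eta)L}.$$
This is at most $\delta/2$ when $L\ge K_\eta kd$.

If $z^*$ survives, the error is at most $(1+\eta)R_2+\xi$. We have $n_1\ge(1-2\eta)n$, and $C_p(E)\le\kappa_p$ by Appendix C.1. The error is therefore at most $(C_p(E)+K\eta)\gamma^{1/p'}$, which proves Proposition 2.

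For Theorem 1(a), take $k=d+1$. For Theorem 1(b), take $k=k(r,\eta)$. Letting $\eta\to0$ completes both proofs. ∎

## C Proof of Theorem 2

### C.1 The general bounds

Place the intensities $(\rho-1)B_0$ and $\rho B_{\pm s}$ along a unit vector of $E$. By (7), this gives two feasible means at distance $2c_p$, so $C_p(E)\ge c_p$. The inequality $c_p<\kappa_p$ follows from (5).

Since $C_p^s\le C_p^w$, it suffices to prove the upper bound for weak moments. Take a feasible family whose means have radius $R$. Let $\pi$ be as in (10), and drop the indices with $\pi_i=0$. Then (10) gives $R\le\sum_i\pi_i\|m(\nu_i)-z'\|$ for every $z'$.

Define, point by point,
$$g=\prod_i\nu_i^{\pi_i},\qquad\bar\nu=\sum_i\pi_i\nu_i.$$
Then $g\le\bar\nu$, so $M^w(g)\le M^w(\bar\nu)\le1$. Expanding the definition of $D$ gives
$$\sum_i\pi_iD(q\|\nu_i)=D(q\|g)+|\bar\nu|-|g|,\qquad\sum_i\pi_iD(g\|\nu_i)=|\bar\nu|-|g|.$$
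Hence $\sum_i\pi_iD(g\|\nu_i)\le1$.

Choose $u_i\in\mathcal U$ with $\langle u_i,m(\nu_i)-m(g)\rangle=\|m(\nu_i)-m(g)\|$, and put $y_i(x)=|\langle u_i,x\rangle|$. Take $z'=m(g)$ and apply (8) on pairs $(i,x)$, with $\alpha=\pi_ig(x)$ and $\beta=\pi_i\nu_i(x)$. This gives
$$R^p\le\sum_{i,x}\pi_i\,y_i^p\,F(t,\nu_i/g)\,\big((1-t)g+t\nu_i\big).\tag{14}$$
Now $F\le\kappa_p^p$, and both $\sum_{i,x}\pi_iy_i^p\nu_i$ and $W:=\sum_{i,x}\pi_iy_i^pg$ are at most one. Thus $R\le\kappa_p$.

### C.2 The five cases

**Case 1.** Pointwise Fenchel duality gives $\int f\,dq\le D(q\|\nu)+\int(e^f-1)\,d\nu$ for every $f$. Put $z=\lambda_0^{-1}\int\psi(\lambda_0x)\,dq$, and take $f(x)=\langle u,\psi(\lambda_0x)\rangle$ with $u\in\mathcal U$. If $M^s(\nu)\le1$ and $D(q\|\nu)\le1$, Lemma 2 yields
$$\lambda_0\langle u,z-m(\nu)\rangle\le1+A\lambda_0^p=p'.$$
So every feasible mean lies within $p'/\lambda_0=c_p$ of $z$.

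**Case 2.** The radius of a set in $\ell_\infty^d$ is the largest radius of its coordinate projections. Each coordinate projection of a feasible family is feasible on the line, where weak and strong moments agree. Apply Case 1.

**Case 3, $r\ge p'$.** The dual exponent is at most $p$, so the unit vectors $e_1,\dots,e_d$ satisfy the hypothesis of Lemma 1. A centre $z$ of these vectors has $\|z\|_r\le2$, so one of its coordinates is at most $2d^{-1/r}$. Therefore
$$C_p^w(\ell_r^d)\ge\kappa_p(1-2d^{-1/r}).$$

**Case 3, $r<p'$.** Now the exponent in (11) satisfies $\tau>p$. We show that the right side of (14) stays below $\kappa_p^p$ by an amount independent of $d$.

Choose $\zeta\in(0,1)$ such that $h(x)\le\zeta$ implies $F(t,x)\le\kappa_p^p/2$. Choose an integer $N$ with $2T^pN^{p/\tau-1}\le1/4$, and put $\varepsilon=\zeta/(2N)$. For $g(x)>0$, let
$$J_x=\{i:h(\nu_i(x)/g(x))>\zeta\}.$$
Split $W=W_1+W_2+W_3$ as follows.

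- $W_1$ collects the terms with $\bar\nu(x)>(1+\varepsilon)g(x)$.
- $W_2$ collects the remaining terms with $i\in J_x$.
- $W_3$ collects the rest.

Since $M^w(\bar\nu)\le1$, we have $W+\varepsilon W_1\le1$.

To bound $W_2$, take $x$ with $0<\bar\nu(x)\le(1+\varepsilon)g(x)$. At this point $\sum_i\pi_ih(\nu_i/g)=\bar\nu/g-1\le\varepsilon$, so $\pi(J_x)\le1/(2N)$. Draw $I_1,\dots,I_N$ independently from $\pi$, and put $u=\sum_l\omega_lu_{I_l}$. By Jensen's inequality,
$$\mathbb E_\omega|\langle u,x\rangle|^p\ge\max_ly_{I_l}(x)^p.$$
Restricting to the event that exactly one $I_l$ lies in $J_x$ gives
$$\mathbb E|\langle u,x\rangle|^p\ge N\Big(1-\frac1{2N}\Big)^{N-1}\sum_{i\in J_x}\pi_iy_i(x)^p\ge\frac N2\sum_{i\in J_x}\pi_iy_i(x)^p.$$
Sum against $g$ and use $M^w(g)\le1$. By (11), $W_2\le\frac2N\mathbb E\|u\|_*^p\le1/4$.

If $W_1\ge1/4$, then $W\le1-\varepsilon/4$. Otherwise $W-W_3/2=(W+W_1+W_2)/2\le3/4$. In both cases $W-W_3/2\le1-\varepsilon/4$. Since $F\le\kappa_p^p/2$ on the terms of $W_3$, (14) gives
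$$R^p\le\kappa_p^p\big[t+(1-t)(W-W_3/2)\big]\le\kappa_p^p\big[1-(1-t)\varepsilon/4\big].$$

**Case 4.** The last inequality follows from Case 3, since $2<p'$. For the first, it suffices to work in the plane, because embedding it in $\ell_2^d$ preserves weak moments and radii.

Fix a pair $(\alpha,\beta)$ of gap $\kappa>c_p$. For $0<\varepsilon<1/2$, define
$$\begin{aligned}
q&=(1-\varepsilon)(\rho-1)\,B_0\otimes B_0+\varepsilon(\rho-1)\,B_0\otimes\delta_0+\varepsilon\,\delta_0\otimes\alpha,\\
\nu_\pm&=(1-\varepsilon)\rho\,B_{\pm s}\otimes B_0+\varepsilon\rho\,B_{\pm s}\otimes\delta_0+\varepsilon\,\delta_0\otimes\alpha,\\
\nu_0&=(1-\varepsilon)\rho\,B_0\otimes B_s+\varepsilon(\rho-1)\,B_0\otimes\delta_0+\varepsilon\,\delta_0\otimes\beta,
\end{aligned}$$
where $\delta_0$ is the unit mass at $0$.

*Divergences.* By (7) and subadditivity, $D(q\|\nu_\pm)\le(1-\varepsilon)+\varepsilon+0$ and $D(q\|\nu_0)\le(1-\varepsilon)+0+\varepsilon$. All three divergences are at most one.

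*Means.* After a common translation, the three means are $(\pm c_p,0)$ and $(0,y)$, where $y=c_p+\varepsilon(\kappa-c_p)$. Since $y>c_p$, they form an acute triangle. Its radius is therefore its circumradius,
$$\frac{c_p^2+y^2}{2y}\ge c_p+\frac{(\kappa-c_p)^2}{2\kappa}\,\varepsilon^2.$$

*Moments.* Let $u$ be a unit vector and put $v=2|u_1u_2|\le1$. In the first component of each of $\nu_+,\nu_-,\nu_0$, the product of the two signs is uniform. That component contributes $1-\varepsilon$ times
$$\tfrac12\big[(1+v)^{p/2}+(1-v)^{p/2}\big]\le1-\tfrac{p(2-p)}8v^2$$
to the moment in direction $u$. The inequality holds because all further terms of the binomial series are negative. The other two components contribute at most $\varepsilon(|u_1|^p+|u_2|^p)\le\varepsilon(1+v^p)$. So each weak moment is at most
$$1+\sup_{v\ge0}\Big[\varepsilon v^p-\tfrac{p(2-p)}{16}v^2\Big]=1+O(\varepsilon^{2/(2-p)}).$$

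Since $p>1$, this is $1+o(\varepsilon^2)$. The radius gains order $\varepsilon^2$, so (3) gives $C_p^w(\ell_2^2)>c_p$.

**Case 5.** Fix an integer $k$ and put $N=kd$. Let $v_1,\dots,v_N$ be the union of $k$ orthonormal bases of $\mathbb R^d$, chosen so that $\max_{i\ne j}|\langle v_i,v_j\rangle|\to0$ as $d\to\infty$. Independent uniformly random bases have this property with probability tending to one.

Put $x_j=\omega_jv_jv_j^{\top}$ and $\bar x=N^{-1}\sum_jx_j$. The average of $\|\bar x\|_F^2$ over the signs $\omega_j$ is $1/N$. We can therefore choose signs for which the trace norm satisfies $\|\bar x\|_*\le\sqrt{d/N}=k^{-1/2}$. A centre $z$ of the $x_j$ has $\|z\|\le2$, and each $x_j$ has trace norm one. Hence
$$\operatorname{rad}\{x_j\}\ge\frac1N\sum_j\langle x_j,x_j-z\rangle\ge1-2k^{-1/2}.$$

The extreme points of $\mathcal U$ are $\pm aa^\top$ with $a$ a unit vector. By convexity,
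$$\sup_{u\in\mathcal U}\sum_j|\langle u,x_j\rangle|^p=\sup_a\sum_j|\langle a,v_j\rangle|^{2p}.$$
Fix $\zeta>0$ and note that $\sum_j\langle a,v_j\rangle^2=k$. The indices with $\langle a,v_j\rangle^2\le\zeta$ contribute at most $k\zeta^{p-1}$. There are at most $k/\zeta$ other indices. Their contribution is at most the norm of their Gram matrix, which is $1+o(1)$.

As $\zeta$ is arbitrary, the supremum is $1+o(1)$. After rescaling the $x_j$, Lemma 1 gives
$$\liminf_dC_p^w(E_d)\ge\kappa_p(1-2k^{-1/2}).$$
Let $k\to\infty$. ∎

## D Proof of Theorem 3

Put $Y_j=\lambda(X_j-m_0)$, so that $n\,\mathbb E\|Y_j\|^p\le\lambda_0^pL'$. Let $w_j=\psi(Y_j)-\mathbb EY_j$ and $S_j=w_1+\dots+w_j$. The estimation error is $\|S_n\|/(n\lambda)$.

Let $\Phi(z)=\sqrt{L'+\|z\|^2}$ and $u_j=S_{j-1}/\Phi(S_{j-1})$, so that $\|u_j\|\le1$. Concavity of the square root gives
$$\Phi(S_j)\le\Phi(S_{j-1})+\langle u_j,w_j\rangle+\frac{\|w_j\|^2}{2\sqrt{L'}}.$$
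Summing over $j$,
$$\|S_n\|\le\sqrt{L'}+\sum_j\langle u_j,w_j\rangle+\frac1{2\sqrt{L'}}\sum_j\|w_j\|^2.\tag{15}$$

**The first sum.** By Lemma 2, the conditional expectation of $e^{\langle u_j,w_j\rangle}$ given the past is at most $\exp(A\,\mathbb E\|Y_j\|^p)$. By Markov's inequality, with probability at least $1-\delta/2$ the sum is at most $L'+A\lambda_0^pL'=p'L'$.

**The second sum.** We have $\|\psi(y)\|^2/b^2\le\min\{1,\|y\|^p/b^p\}$, so
$$\mathbb E\exp\big(\|\psi(Y_j)\|^2/b^2\big)\le1+2b^{-p}\,\mathbb E\|Y_j\|^p.$$
Hence, with probability at least $1-\delta/2$,
$$\sum_j\|\psi(Y_j)\|^2\le b^2(1+2b^{-p}\lambda_0^p)L'.$$
Also $n\|\mathbb EY_1\|^2\le\lambda_0^2n(L'/n)^{2/p}\le\lambda_0^2L'$. So the second sum is at most $L'$ times a constant depending on $p$.

Substituting in (15) gives $\|S_n\|\le p'L'+K(p)\sqrt{L'}$. Dividing by $n\lambda=\lambda_0L'(L'/n)^{-1/p'}/\sigma$ proves the stated bound.

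**Removing the known centre.** Assume only $\mathbb E\|X-\mu\|^p\le\sigma^p$, and fix $\eta>0$. Split $\lceil\eta n\rceil$ observations into $\lceil8L'\rceil$ equal blocks, ignoring any remainder. Hilbert spaces have type $p$, so each block mean lies within $R=K(p)\sigma(L'/(\eta n))^{1/p'}$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-\delta/2$.

On this event, some block mean is within $2R$ of more than half of the block means, and any such block mean is within $3R$ of $\mu$. Take one as $m_0$. Since $R=o(\sigma)$, eventually $\mathbb E\|X-m_0\|^p\le(1+\eta)^p\sigma^p$. Apply the bound just proved to the remaining observations at level $\delta/2$, and let $\eta\to0$.

The matching lower bound follows by restricting to a line and applying Theorem 1 and Case 1 of Theorem 2. ∎
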